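\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\def\Rb{{\mathbb R}}\def\Eb{{\mathbb E}}\def\Pb{{\mathbb P}}
\def\Hb{{\mathbb H}}\def\Mb{{\mathbb M}}\def\Vb{{\mathbb V}}
\def\Cb{{\mathbb C}}\def\Kb{{\mathbb K}}
\def\Ac{{\mathcal A}}\def\Sc{{\mathcal S}}\def\Bc{{\mathcal B}}
\def\Fc{{\mathcal F}}\def\Gc{{\mathcal G}}\def\Nc{{\mathcal N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\toP}{\overset{\Pb}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Oracle Property\\ of the Adaptive Sparse Group LASSO}
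\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle property of the adaptive Sparse Group LASSO (SGL) of Poignard (2016), for convex losses and dependent data. One first-order inequality, tested at two points, gives the rate and the support of the estimator. Its linear expansion then follows by differentiation. The same argument covers fixed and diverging dimension. In fixed dimension we recover the whole theorem with one tuning condition fewer. In diverging dimension we obtain selection consistency and the expansion from three of the five original tuning conditions. The normal limit in that case is false as printed. We prove a corrected form and justify each correction by a counterexample.
\end{abstract}

\noindent{\it Keywords}: Adaptive Weights, Convexity, Diverging Dimension, Oracle Property.

\section{Introduction}

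When the parameters of a model come in groups, one often wants to discard whole groups as well as single coefficients inside the remaining groups. The SGL of Simon et al.\ (2013) does so by adding the LASSO penalty of Tibshirani (1996) to the Group LASSO penalty of Yuan and Lin (2006). The usual benchmark for such a method is the oracle property of Fan and Li (2001). It asks that the true support be found with probability tending to one, and that the nonzero coefficients have the normal limit they would have if the support were known.

Zou (2006) obtained this property for the LASSO by weighting the penalty with a first step estimator. Fan and Peng (2004) and Zou and Zhang (2009) proved oracle theorems with a growing number of parameters. Poignard (2016), cited below as [P], introduced the adaptive SGL and stated its oracle property for convex losses and dependent data, in fixed dimension [P, Theorem 4.10] and in diverging dimension [P, Theorem 5.4].\footnote{All references to [P], including the counterexamples, concern the preprint of November 2016. We have not consulted the later journal version.}

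The two theorems have separate proofs in [P]. The first follows Zou (2006) and uses weak convergence of minimizers for a limit criterion that takes infinite values. The second begins with two theorems on rates. It then treats active coefficients, inactive groups, and inactive coefficients of active groups in turn, each with its own expansion and tail bounds. The other established route solves the problem restricted to the true support, and then certifies that this solution solves the full problem; see Wainwright (2009), Lee et al.\ (2015), and the general theory of Gauss and Nagler (2026). That route reaches far higher dimensions than we consider, but it requires an auxiliary estimator and the verification of an incoherence condition.

Our proof uses no limit criterion, restricted problem, subdifferential or union bound. Its main observation is that setting coordinates to zero can only decrease the group penalty. The $l^1$ weights therefore remove all inactive coefficients at once, whatever their group, and group selection needs no analysis. As a result, every lower bound imposed in [P] on the group tuning parameter disappears. What remains is one deterministic lemma and one Taylor estimate. The only limit theorems we quote are the ergodic theorem and the central limit theorem for martingales.

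The individual tools are classical. The order of the steps (rate, sparsity, expansion) is that of Fan and Li (2001) and Fan and Peng (2004), whose arguments are the closest to ours. They too compare a point with its truncation to the true support, and they keep a bias term in the limit. Confining a convex minimizer to a ball is the device of Hjort and Pollard (1993). The first-order inequality is standard in convex analysis (Ekeland and Temam, 1976, Chapter II).

We prove [P, Theorem 4.10] at full strength. We cannot prove [P, Theorem 5.4] word for word, because it is false. Its statement leaves two points open: whether the first step estimator is shifted inside the weights, and whether the lower bound on the nonzero coefficients may shrink freely with the sample size $T$. Selection can fail in either case. We use the unshifted weights that define the estimator in [P, (5.1)]. We allow the lower bound to be constant or to shrink like $T^{-\kappa}$, where $\kappa$ is the exponent in the tuning conditions of [P]. Selection consistency and a linear expansion then need no further hypothesis. For the normal limit, one must also account for a bias, and add a variance condition that the central limit theorem used in [P] requires.

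Section 2 fixes the notation, and section 3 contains the deterministic lemma. Section 4 derives the expansion and the theorem in fixed dimension. Section 5 treats diverging dimension. The counterexamples are in section 6, on which no proof depends.

\section{Framework and notations}

We observe $\epsilon_1,\dots,\epsilon_T$. The parameter set $\Theta\subset\Rb^d$ is convex, and the loss $l(\epsilon_t;\theta)$ is convex and three times continuously differentiable in $\theta$. The dimension $d$, and with it every object below, may depend on $T$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. With $\theta_0$ the true parameter, put
\[
L(\theta)=\frac1T\sum_{t=1}^T l(\epsilon_t;\theta),\qquad
g=\nabla L(\theta_0),\qquad s_t=\nabla l(\epsilon_t;\theta_0),
\]
\[
\Hb=\Eb[\nabla^2 l(\epsilon_t;\theta_0)],\qquad
\Mb=\Eb[s_ts_t'],\qquad \nu_T=(d/T)^{1/2}.
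\]
Let $\Bc(R)$ be the closed ball with center $\theta_0$ and radius $R$.

The coordinates are partitioned into groups $\Gc_1,\dots,\Gc_m$, with subvectors $\theta^{(k)}$. The active coordinates, the active groups and the smallest signal are
\[
\Ac=\{j:\theta_{0,j}\ne0\},\qquad \Sc=\{k:\theta_0^{(k)}\ne0\},\qquad
\beta_T=\min_{j\in\Ac}|\theta_{0,j}|,
\]
with $\beta_T=1$ if $\Ac$ is empty. We write $\Hb_{\Ac\Ac}^{-1}$ for the inverse of the block $\Hb_{\Ac\Ac}$.

The adaptive SGL estimator $\hat\theta$ minimizes $L+P$ over $\Theta$, where
\begin{equation}\label{pen}
P(\theta)=\sum_{j=1}^d a_j|\theta_j|+\sum_{k=1}^m b_k\|\theta^{(k)}\|.
\end{equation}
The weights are computed from a first step estimator $\tilde\theta$:
\begin{equation}\label{weights}
a_j=\frac{\lambda_T}{T}\,|\tilde\theta_j|^{-\eta},\qquad
b_k=\frac{\gamma_T}{T}\,\|\tilde\theta^{(k)}\|^{-\mu},
\end{equation}
with $\eta,\mu>0$ and $\lambda_T,\gamma_T\ge0$. A weight may be infinite, and $\infty\cdot0=0$. Estimators are any measurable choice of minimizer, defined arbitrarily when there is none. Finally, $\hat\Ac=\{j:\hat\theta_j\ne0\}$.

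\section{Optimality conditions}

This section is deterministic, and the weights in (\ref{pen}) are arbitrary elements of $[0,\infty]$. Put
\[
\rho=\|a_\Ac\|+\|b_\Sc\|,\qquad a_*=\min_{j\notin\Ac}a_j,\qquad
\delta(R)=\sup_{\theta\in\Bc(R)}\|\nabla L(\theta)-g-\Hb(\theta-\theta_0)\|,
\]
with $a_*=\infty$ if all coordinates are active. Let $\Pi\theta$ be the vector $\theta$ with its coordinates outside $\Ac$ set to zero. When $\rho<\infty$, the penalty satisfies
\begin{align}
P(\theta_0)-P(\theta)&\le\rho\,\|\theta-\theta_0\|,\label{P1}\\
P(\Pi\theta)-P(\theta)&\le-a_*\|\theta-\Pi\theta\|.\label{P2}
\end{align}
For (\ref{P1}), drop from $P(\theta)$ the terms with $j\notin\Ac$ or $k\notin\Sc$, and use the triangle and Cauchy--Schwarz inequalities. For (\ref{P2}), note that $\Pi$ increases no group norm and lowers the first sum in (\ref{pen}) by $\sum_{j\notin\Ac}a_j|\theta_j|$.

\begin{lemma}\label{key}
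Suppose that the eigenvalues of $\Hb$ lie in $[c_1,c_2]$ with $c_1>0$, that $\Bc(R)\subset\Theta$, and that
\[
\|g\|+\delta(R)+\rho<c_1R.
\]
\begin{enumerate}
\item[(i)] $L+P$ attains its minimum over $\Theta$, and every minimizer satisfies $\|\hat\theta-\theta_0\|<R$.
\item[(ii)] If also $R\le\beta_T$ and $a_*\ge2c_2R$, every minimizer satisfies $\hat\Ac=\Ac$ and
\[
\big\|\Hb_{\Ac\Ac}(\hat\theta_\Ac-\theta_{0,\Ac})+g_\Ac+(a_j\sgn\theta_{0,j})_{j\in\Ac}\big\|
\le\delta(R)+\|b_\Sc\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $L+P$ is lower semicontinuous and finite at $\theta_0$, so it has a minimizer $\hat\theta$ over $\Bc(R)$, and $P(\hat\theta)<\infty$. Compare $\hat\theta$ with $\hat\theta+h(\theta-\hat\theta)$, use the convexity of $P$, and let $h\downarrow0$. This gives
\begin{equation}\label{VI}
\nabla L(\hat\theta)'(\hat\theta-\theta)\le P(\theta)-P(\hat\theta)
\qquad\text{for all }\theta\in\Bc(R).
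\end{equation}

(i) Take $\theta=\theta_0$ in (\ref{VI}) and write $u=\hat\theta-\theta_0$. By (\ref{P1}),
\[
c_1\|u\|^2-\big(\|g\|+\delta(R)\big)\|u\|\le\nabla L(\hat\theta)'u\le\rho\|u\|,
\]
so $\|u\|<R$. Thus every minimizer over the ball is interior, and by convexity it is a minimizer over $\Theta$. There is no other, since the segment from $\hat\theta$ to a minimizer outside the ball would contain a minimizer on the boundary.

(ii) Take $\theta=\Pi\hat\theta$, which lies in $\Bc(R)$ because $\Pi\theta_0=\theta_0$. By (\ref{P2}),
\[
a_*\|\hat\theta-\Pi\hat\theta\|\le\|\nabla L(\hat\theta)\|\,\|\hat\theta-\Pi\hat\theta\|.
\]
Since $\|\nabla L(\hat\theta)\|\le\|g\|+\delta(R)+c_2R<2c_2R\le a_*$, we get $\hat\theta=\Pi\hat\theta$. Since $\|u\|<\beta_T$, each active $\hat\theta_j$ is nonzero and has the sign of $\theta_{0,j}$. Hence $\hat\Ac=\Ac$, and we may differentiate $L+P$ at $\hat\theta$ in each active coordinate:
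\[
\partial_jL(\hat\theta)+a_j\sgn\theta_{0,j}=-b_k\,\hat\theta_j/\|\hat\theta^{(k)}\|,
\qquad j\in\Ac\cap\Gc_k.
\]
The right sides form a vector of norm $\|b_\Sc\|$, and $\nabla L(\hat\theta)_\Ac$ is within $\delta(R)$ of $g_\Ac+\Hb_{\Ac\Ac}u_\Ac$.
\end{proof}

\section{Asymptotic properties}

Two assumptions are common to both regimes.

\begin{assumption}\label{erg}
The observations form a strictly stationary ergodic sequence.
\end{assumption}

\begin{assumption}\label{third}
For each $C>0$, we have $\Bc(C\nu_T)\subset\Theta$ for large $T$, and
\[
\bar\upsilon_T(C):=\frac1T\sum_{t=1}^T\ \max_{i,j,k}\ \sup_{\theta\in\Bc(C\nu_T)}
|\partial^3_{ijk}l(\epsilon_t;\theta)|=O_p(1).
\]
\end{assumption}

\begin{remark}
Assumptions 6 and 11 of [P] bound $\Eb[\bar\upsilon_T(C)^2]$ by a constant, which is stronger. As in the proofs of [P], that constant does not depend on $T$, the third derivatives are evaluated at the running point $\theta$, and the balls lie in $\Theta$.
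\end{remark}

The next result holds whether or not $d$ grows. Define the nonrandom vector
\[
\Delta_T=\lambda_TT^{-1/2}\big(|\theta_{0,j}|^{-\eta}\sgn\theta_{0,j}\big)_{j\in\Ac}.
\]

\begin{proposition}\label{expansion}
Let Assumption \ref{third} hold, let $d^5=o(T)$, and let the eigenvalues of $\Hb$ stay in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Suppose that
\begin{equation}\label{data}
\|g\|=O_p(\nu_T),\qquad \sqrt d\,\|\nabla^2L(\theta_0)-\Hb\|=o_p(1),
\end{equation}
\begin{equation}\label{tuning}
\lambda_TT^{-1/2}\beta_T^{-\eta}\to0,\qquad
\gamma_T\nu_T\beta_T^{-\mu}\to0,\qquad
\lambda_TT^{-1}\nu_T^{-1-\eta}\to\infty.
\end{equation}
Let $\tilde\theta$ be a minimizer of $L$, or any estimator with $\|\tilde\theta-\theta_0\|=O_p(\nu_T)$. Then $\Pb(\hat\Ac=\Ac)\to1$ and
\begin{equation}\label{lin}
\big\|\sqrt T\,\Hb_{\Ac\Ac}(\hat\theta_\Ac-\theta_{0,\Ac})+\sqrt T\,g_\Ac+\Delta_T\big\|\toP0.
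\end{equation}
\end{proposition}

\begin{proof}
We check the hypotheses of Lemma \ref{key} with $R=C\nu_T$. Given $\varepsilon>0$, choose $C$ so that, for large $T$, $\|g\|<c_1R/2$ with probability at least $1-\varepsilon$.

\emph{The remainder.} On $\Bc(R)$, each entry of $\nabla^2L(\theta)-\nabla^2L(\theta_0)$ is at most $\bar\upsilon_T(C)\sqrt d\,R$ in absolute value. The norm of this matrix is at most $d$ times as large. Integrating the Hessian along segments from $\theta_0$ gives
\[
\sqrt T\,\delta(R)\le C\sqrt d\,\|\nabla^2L(\theta_0)-\Hb\|+C^2(d^5/T)^{1/2}\,\bar\upsilon_T(C)=o_p(1).
\]
In particular $\delta(R)=o_p(\nu_T)$. Lemma \ref{key}(i) with zero weights now shows that the minimizers of $L$ are within $O_p(\nu_T)$ of $\theta_0$. So $\|\tilde\theta-\theta_0\|=O_p(\nu_T)$ in all cases.

\emph{The weights.} The first sequence in (\ref{tuning}) divided by the third equals $\sqrt d\,(\nu_T/\beta_T)^\eta$, so $\nu_T=o(\beta_T)$. Hence $R\le\beta_T$ for large $T$, and $\|\tilde\theta-\theta_0\|\le\beta_T/2$ with probability tending to one. On this event, $|\tilde\theta_j|$ and $\|\tilde\theta^{(k)}\|$ are at least $\beta_T/2$ for $j\in\Ac$ and $k\in\Sc$. By (\ref{tuning}),
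\begin{align*}
\|a_\Ac\|&\le\sqrt d\,\lambda_TT^{-1}(2/\beta_T)^\eta=o(\nu_T),\\
\|b_\Sc\|&\le\sqrt d\,\gamma_TT^{-1}(2/\beta_T)^\mu=o(T^{-1/2}),
\end{align*}
and the mean value theorem for $x\mapsto x^{-\eta}$ gives
\begin{equation}\label{bias}
\big\|\sqrt T(a_j\sgn\theta_{0,j})_{j\in\Ac}-\Delta_T\big\|
\le\eta\lambda_TT^{-1/2}(2/\beta_T)^{\eta+1}\,\beta_T/2\to0.
\end{equation}
For $j\notin\Ac$ we have $|\tilde\theta_j|\le\|\tilde\theta-\theta_0\|$, so
\[
a_*/\nu_T\ge\lambda_TT^{-1}\nu_T^{-1-\eta}\,\big(\|\tilde\theta-\theta_0\|/\nu_T\big)^{-\eta}\toP\infty.
\]

Thus Lemma \ref{key}(ii) applies with probability at least $1-2\varepsilon$ for large $T$, and its error bound is $o_p(T^{-1/2})$. As $\varepsilon$ is arbitrary, this and (\ref{bias}) prove both claims.
\end{proof}

Now let the model, and hence $d$, be fixed. The next assumption is contained in Assumptions 4 and 5 of [P].

\begin{assumption}\label{mds}
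The scores $s_t$ are martingale differences with finite variance. The matrix $\Hb$ is finite and positive definite.
\end{assumption}

\begin{theorem}\label{fixed}
Let Assumptions \ref{erg}--\ref{mds} hold. Let $\tilde\theta$ be a minimizer of $L$ or any $\sqrt T$-consistent estimator. If $\lambda_T=o(\sqrt T)$, $\gamma_T=o(\sqrt T)$ and $\lambda_TT^{(\eta-1)/2}\to\infty$, then $\Pb(\hat\Ac=\Ac)\to1$ and
\[
\sqrt T(\hat\theta_\Ac-\theta_{0,\Ac})\tod
\Nc\big(0,\Hb_{\Ac\Ac}^{-1}\Mb_{\Ac\Ac}\Hb_{\Ac\Ac}^{-1}\big).
\]
\end{theorem}

\begin{proof}
By Billingsley (1961), stationary ergodic martingale differences with finite covariance $\Mb$ satisfy $\sqrt T\,g=T^{-1/2}\sum_ts_t\tod\Nc(0,\Mb)$. By the ergodic theorem, $\nabla^2L(\theta_0)\toP\Hb$. This gives (\ref{data}). Since $d$ and $\beta_T$ are constant, the three tuning conditions are (\ref{tuning}), and $\Delta_T\to0$. Apply Proposition \ref{expansion}.
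\end{proof}

\begin{remark}
This is [P, Theorem 4.10], without strict convexity and without the condition $\gamma_TT^{(\mu-1)/2}\to\infty$.
\end{remark}

\section{Double asymptotic}

Now let $d$ grow with $T$, and let $\tilde\theta$ minimize $L$. The first two assumptions below follow from Assumptions 7, 9 and 10 of [P].

\begin{assumption}\label{eig}
The eigenvalues of $\Hb$ and $\Mb$ stay in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{cov}
Put $\zeta_{ij,t}=\partial^2_{ij}l(\epsilon_t;\theta_0)-\Hb_{ij}$. For all $i,j,t,t'$,
\[
\Eb[s_{t,j}s_{t',j}]\le\Psi(|t-t'|),\qquad
\Eb[\zeta_{ij,t}\zeta_{ij,t'}]\le\chi(|t-t'|),
\]
where $\sum_{t,t'\le T}\Psi(|t-t'|)$ and $\sum_{t,t'\le T}\chi(|t-t'|)$ are $O(T)$.
\end{assumption}

\begin{assumption}\label{rates}
We have $d^5=o(T)$. For some positive constants $c,\kappa,\beta$, we have $d=O(T^c)$, $\beta_T\ge\beta T^{-\kappa}$, and
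\[
\lambda_TT^{\kappa\eta-\frac12}\to0,\qquad
\gamma_TT^{\kappa\mu+\frac{c-1}2}\to0,\qquad
\lambda_TT^{\frac{(1+\eta)(1-c)}2-1}\to\infty.
\]
\end{assumption}

These are three of the five limits in Assumption 13 of [P]. The bound on $\beta_T$ follows from Assumption 12 of [P] when the number $\beta$ there is a constant. Example \ref{exweak} shows that this number cannot be allowed to shrink freely.

Fix $r$, and let $Q_T$ be nonrandom $r\times\operatorname{card}(\Ac)$ matrices with $Q_TQ_T'\to\Cb$. Let $\Vb$ be either of the matrices
\[
\Vb^{\rm full}=(\Hb^{-1}\Mb\Hb^{-1})_{\Ac\Ac},\qquad
\Vb^{\rm or}=\Hb_{\Ac\Ac}^{-1}\Mb_{\Ac\Ac}\Hb_{\Ac\Ac}^{-1}.
\]
The first is the normalization printed in [P, Theorem 5.4]. The second is the oracle covariance of Theorem \ref{fixed}. Put
\[
\Kb_T=Q_T\Vb^{-1/2}\Hb_{\Ac\Ac}^{-1},\qquad
X_{T,t}=T^{-1/2}\Kb_Ts_{t,\Ac},\qquad
\Fc_t^T=\sigma(X_{T,t'}:t'\le t).
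\]
Both choices of $\Vb$ have eigenvalues at least $c_1/c_2^2$, so $\|\Kb_T\|$ is bounded. The last assumption is Assumption 14 of [P].

\begin{assumption}\label{array}
$(X_{T,t},\Fc_t^T)$ is a martingale difference array, and $\sup_{T,t}\Eb[Y_t\Lambda_t]<\infty$, where
\[
Y_t=\max_{i,j}\Eb[s_{t,i}^2s_{t,j}^2\mid\Fc_{t-1}^T],\qquad
\Lambda_t=\big\|\Eb[s_ts_t'\mid\Fc_{t-1}^T]\big\|.
\]
\end{assumption}

We use the central limit theorem in the following form.

\begin{theorem}[Hall and Heyde, 1980, Theorem 3.2, Corollary 3.1 and the accompanying remarks]\label{clt}
Let $(x_{T,t},\Fc_t^T)_{t\le T}$ be a real square integrable martingale difference array such that $\sum_t\Eb[x_{T,t}^2\mathbf 1_{|x_{T,t}|>\varepsilon}]\to0$ for all $\varepsilon>0$. If $\sum_tx_{T,t}^2$ or $\sum_t\Eb[x_{T,t}^2\mid\Fc_{t-1}^T]$ converges in probability to a constant $\sigma^2\ge0$, then $\sum_tx_{T,t}\tod\Nc(0,\sigma^2)$.
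\end{theorem}

For our array, the variance condition of this theorem reads
\begin{equation}\label{var}
\sum_{t=1}^TX_{T,t}X_{T,t}'\toP\Cb\qquad\text{or}\qquad
\sum_{t=1}^T\Eb[X_{T,t}X_{T,t}'\mid\Fc_{t-1}^T]\toP\Cb.
\end{equation}
The same condition appears in the version quoted as [P, Theorem 5.1]. It is not checked in [P], and it does not follow from the assumptions made there.

\begin{theorem}\label{double}
Let Assumptions \ref{erg}, \ref{third} and \ref{eig}--\ref{rates} hold.
\begin{enumerate}
\item[(i)] $\Pb(\hat\Ac=\Ac)\to1$, and
\begin{equation}\label{rep}
\sqrt T\,Q_T\Vb^{-1/2}(\hat\theta_\Ac-\theta_{0,\Ac})
=-\sum_{t=1}^TX_{T,t}-\Kb_T\Delta_T+o_p(1).
\end{equation}
\item[(ii)] If Assumption \ref{array} and (\ref{var}) also hold, then
\[
\sqrt T\,Q_T\Vb^{-1/2}(\hat\theta_\Ac-\theta_{0,\Ac})+\Kb_T\Delta_T\tod\Nc(0,\Cb).
\]
The bias $\Kb_T\Delta_T$ tends to zero if $\lambda_TT^{\kappa\eta+(c-1)/2}\to0$.
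\end{enumerate}
\end{theorem}

\begin{proof}
(i) Summing the bounds of Assumption \ref{cov} over dates and entries gives
\[
\Eb\|g\|^2=O(d/T),\qquad \Eb\|\nabla^2L(\theta_0)-\Hb\|^2=O(d^2/T).
\]
As $d^3=o(T)$, this proves (\ref{data}). Assumption \ref{rates} gives (\ref{tuning}), because $\nu_T=O(T^{(c-1)/2})$ and $\beta_T^{-1}=O(T^\kappa)$. Apply Proposition \ref{expansion}, and multiply the vector in (\ref{lin}) by $\Kb_T$.

(ii) As in [P], we combine a second and a fourth conditional moment:
\[
\Eb[\|X_{T,t}\|^2\mid\Fc_{t-1}^T]\le r\|\Kb_T\|^2\Lambda_t/T,\qquad
\Eb[\|X_{T,t}\|^4\mid\Fc_{t-1}^T]\le\|\Kb_T\|^4d^2Y_t/T^2.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^T\Eb\|X_{T,t}\|^3
\le\sqrt r\,\|\Kb_T\|^3\,\frac d{\sqrt T}\,\sup_t\big(\Eb[Y_t\Lambda_t]\big)^{1/2}\to0.
\]
So Theorem \ref{clt} applies to $v'X_{T,t}$ for every $v\in\Rb^r$, and $\sum_tX_{T,t}\tod\Nc(0,\Cb)$. The limit now follows from (\ref{rep}). Finally, $\|\Delta_T\|\le\lambda_T\nu_T\beta_T^{-\eta}=O(\lambda_TT^{\kappa\eta+(c-1)/2})$.
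\end{proof}

\begin{remark}
With $\Vb=\Vb^{\rm or}$, both sums in (\ref{var}) have expectation $\Kb_T\Mb_{\Ac\Ac}\Kb_T'=Q_TQ_T'$, so (\ref{var}) is a law of large numbers. It is automatic for independent observations, where the second sum is nonrandom. It also holds if the centered products $s_{t,i}s_{t,j}-\Mb_{ij}$ satisfy the bound imposed on $\zeta_{ij,t}$ in Assumption \ref{cov}, since then $\Eb\|T^{-1}\sum_ts_ts_t'-\Mb\|^2=O(d^2/T)$.
\end{remark}

\begin{remark}
Under Assumption \ref{array}, (\ref{rep}) shows exactly when the centered limit printed in [P] is true: if and only if $\Kb_T\Delta_T\to0$ and $\sum_tX_{T,t}\tod\Nc(0,\Cb)$. Sufficiency is clear. For necessity, note that $\sum_tX_{T,t}$ is centered and bounded in $L^2$. If $\sum_tX_{T,t}+\Kb_T\Delta_T\tod\Nc(0,\Cb)$, then $\Kb_T\Delta_T$ is bounded by tightness. The means then converge by uniform integrability, so $\Kb_T\Delta_T\to0$.
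\end{remark}

\section{Counterexamples}

One model accounts for all our departures from [P, Theorem 5.4]. Take $m=\lfloor T^{1/10}\rfloor$ groups $\Gc_k=\{2k-1,2k\}$, so that $d=2m$, and let $\Theta=\Rb^d$. Put
\[
l(\epsilon_t;\theta)=\frac12\sum_{k=1}^m(\theta^{(k)}-\epsilon_t^{(k)})'J(\theta^{(k)}-\epsilon_t^{(k)}),
\qquad J=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Here $\epsilon_t^{(k)}=\theta_0^{(k)}+z_t^{(k)}$ and $\theta_0^{(k)}=(\tau_k,0)'$, and the $z_t^{(k)}$ are independent $\Nc(0,\operatorname{diag}(1,4))$ vectors.\footnote{If a sample space of fixed dimension is wanted, code the sequence $(\epsilon_t^{(k)})_{k\ge1}$ measurably as one real number.} Then $\tilde\theta$ is the sample mean, and
\[
\Hb_{\Ac\Ac}=2I,\qquad\Mb_{\Ac\Ac}=8I,\qquad\Vb^{\rm full}=I,\qquad\Vb^{\rm or}=2I.
\]
Choose $c=1/10$, $\kappa=1/100$, $\eta=\mu=1/2$, $\gamma_T=T^{0.44}$ and $\lambda_T=T^x$. Unless stated otherwise, $x=1/3$ and $\tau_k=1$.

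Every example below satisfies Assumptions 1--3 and 7--14 of [P]. The conditions on the loss and the data hold because the Hessian is constant and positive definite, and the scores are martingale differences with uniformly bounded conditional covariance matrices and coordinatewise fourth moments. The five tuning conditions of [P] are the three in Assumption \ref{rates} and
\[
\gamma_TT^{\frac{(1+\mu)(1-c)}2-1}\to\infty,\qquad
\gamma_T\lambda_T^{-1-\mu}T^{(1+\mu)(1-\frac c2-\kappa\eta)-1}\to\infty.
\]
In this order, the exponents of $T$ are $x-0.495$, $-0.005$, $x-0.325$, $0.115$ and $0.8575-1.5x$. They have the required signs for $x=1/3$ and $x=0.48$.

It remains to check Assumption 12 of [P]. With $\beta=\tau_m/2$, it asks that
\[
\frac1{\beta T}\Big\{\lambda_T\sqrt d\;\Eb\max_{j\in\Ac}|\tilde\theta_j|^{-1/2}
+\gamma_T\,\Eb\max_{k\in\Sc}\|\tilde\theta^{(k)}\|^{-1/2}\Big\}\to0.
\]
A normal variable $Z$ with mean $\tau>0$ has density $O(1/\tau)$ on $[-\tau/2,\tau/2]$, uniformly in its variance. Hence $\Eb|Z|^{-1/2}=O(\tau^{-1/2})$. Bounding maxima by sums, the expression above is
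\[
O\big(m\,\tau_m^{-3/2}\,T^{-1}(\lambda_T\sqrt m+\gamma_T)\big),
\]
which is $O(T^{-0.01})$ in each example.

\begin{example}[The normalization]
Let $Q_T=(1,0,\dots,0)$, so that $\Cb=1$. Here $\|\Delta_T\|\to0$ and $\sqrt Tg_\Ac\sim\Nc(0,8I)$. With $\Vb=\Vb^{\rm full}$, the left side of (\ref{rep}) therefore converges to $\Nc(0,2)$, and not to $\Nc(0,1)$.
\end{example}

\begin{example}[The bias]
Let $x=0.48$ and $Q_T=m^{-1/2}(1,\dots,1)$. Then $\Kb_T\Delta_T$ is a positive constant times $\lambda_T(m/T)^{1/2}\sim T^{0.03}$. With either normalization, the left side of (\ref{rep}) tends to $-\infty$ in probability.
\end{example}

\begin{example}[The variance condition]
Multiply $z_t^{(k)}$ by $\sigma_{k,t}>0$. For each $k$, let $(\sigma_{k,t}^2)_t$ be the stationary chain that is redrawn uniformly from $\{1/2,3/2\}$ with probability $2^{-k}$ at each date, and otherwise keeps its value. The chains are independent of each other and of the $z_t^{(k)}$. The data are a fixed function of the present and past of an i.i.d.\ sequence, so they are stationary, ergodic and nonanticipative. The matrices $\Hb$ and $\Mb$ are unchanged, and the bounds above hold conditionally on the chains.

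Take $Q_T=(0,\dots,0,1)$. Since $T2^{-m}\to0$, the last chain is constant on $\{1,\dots,T\}$ with probability tending to one. Even with $\Vb=\Vb^{\rm or}$, the limit in (\ref{rep}) is then the equal mixture of $\Nc(0,1/2)$ and $\Nc(0,3/2)$, which is not normal.
\end{example}

\begin{example}[Small coefficients]\label{exweak}
Let $\tau_k=k^{-3}$, and put $(e_1,e_2)'=\hat\theta^{(m)}-\tilde\theta^{(m)}$. On $\{\hat\Ac=\Ac\}$, we have $e_2=-\tilde\theta_d$, and optimality in the last two coordinates gives
\[
|2e_1+e_2|=a_{d-1}+b_m,\qquad|e_1+2e_2|\le a_d.
\]
Hence $b_m\le2a_d+3|\tilde\theta_d|$ on this event. The right side is $O_p(T^{-5/12})$, whereas $T^{0.41}b_m\toP1$. As $0.41<5/12$, we get $\Pb(\hat\Ac=\Ac)\to0$.
\end{example}

\begin{example}[Shifted weights]
The proof of [P, Theorem 5.4] replaces each $\tilde\theta_j$ in (\ref{weights}) by $\tilde\theta_j+T^{-\kappa}$. With this change, $a_1$, $a_2$ and $b_1$ are $O_p(T^{-0.555})=o_p(T^{-1/2})$. Optimality in the first group gives
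\[
\|J(\hat\theta^{(1)}-\tilde\theta^{(1)})\|\le a_1+a_2+b_1.
\]
So $\sqrt T\hat\theta_2\tod\Nc(0,4)$, and $\Pb(\hat\Ac=\Ac)\le\Pb(\hat\theta_2=0)\to0$. By contrast, a shift of order $T^{-1/2}$ preserves $\|\tilde\theta-\theta_0\|=O_p(\nu_T)$ and is covered by Proposition \ref{expansion}.
\end{example}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
\item Ekeland, I. and Temam, R. (1976). \emph{Convex Analysis and Variational Problems}. North-Holland.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. \emph{Ann. Statist.} 32, 928--961.
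\item Gauss, J. and Nagler, T. (2026). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395, version of August 2026.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.
\item Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. \emph{Electron. J. Stat.} 9, 608--642.
\item Poignard, B. (2016). Asymptotic theory of the Sparse Group LASSO. arXiv:1611.06034. Cited as [P].
\item Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22, 231--245.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58, 267--288.
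\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\item Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B} 68, 49--67.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\item Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} 37, 1733--1751.
\end{list}
\endgroup

\end{document}
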